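\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}

\title[A short proof of FDR control for ZAP]{A Short Proof of Asymptotic False Discovery Rate Control for ZAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Covariate-adaptive testing procedures often rank hypotheses with a working model fitted to the very data under test. For their $z$-value procedure ZAP, Leung and Sun showed that the false discovery rate (FDR) is nevertheless controlled asymptotically, whether or not the working model is correct. Their proof is a long analysis of how the rejection regions move with the fitted parameter. We give a short, self-contained proof, based on the observation that the level sets of the working density have measure zero. Given this, one elementary law of large numbers handles both the likelihood and the rejection counts, and the theorem follows by passing to a convergent subsequence. The proof does not need convexity, bounded covariates, a unique population maximizer or an upper bound on the threshold.
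\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Side information can add considerable power to procedures that control the false discovery rate (FDR; \citealp{BH}). The ZAP methodology of \citet{LS}, hereafter LS, exploits it in two-sided testing. A beta-mixture working model is fitted to the transformed $z$-values and the covariates, and the hypotheses are ranked by their fitted local false discovery rates. A cutoff is then chosen by counting ``mirror'' statistics, in the manner of \citet{BC}. The main theorem of LS, their Theorem~3.1, asserts that this double use of the data is asymptotically harmless, even under misspecification.\footnote{Numbering follows the arXiv version of LS. Their Theorem~3.2 concerns a different, data-masking procedure and is a direct application of the argument of \citet{LF}. We do not revisit it.}

The proof in LS follows the strategy of \citet{STS}: show that the relevant counts converge uniformly in the threshold, and that the selected threshold stays away from zero. See also \citet{GW}, and \citet{IH} for data-driven weights. The closest precursor is \citet{ZC}, who carried out this strategy for a misspecified $p$-value model in which the rejection boundary has a closed form. For ZAP no such formula is available, either for the rejection region or for its mirror image. LS therefore use convexity and uniform derivative bounds to trap both regions between nearby regions that do not depend on the fit. This takes seven lemmas and an external consistency theorem, and it is the only proof we know of. General criteria for mirror-type procedures, such as Theorem~1 of \citet{FGLX}, do not remove this work, since uniform approximation of the counts is one of their hypotheses.

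We show that the movement of the regions need not be quantified at all. For each fixed parameter and threshold, an observation almost surely misses the boundaries of both regions, and this is enough for the compactness argument of \citet{Wald}. The resulting uniform law for almost surely continuous functions is classical (\citealp[Lemma~1]{Tauchen}; \citealp[Lemma~2.4]{NM}), and we include its few lines of proof. Our contribution is the reduction of the ZAP theorem to this law, with the parameter and the threshold treated as a single point of a compact set. Several assumptions of LS disappear as a by-product.

Section~\ref{sec:framework} describes the problem and the procedure. Section~\ref{sec:main} states the theorem and relates it to the original, and Section~\ref{sec:discuss} comments on its scope. The complete proof is in Appendices~\ref{app:model} and~\ref{app:proof}. It uses no result of LS.

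\section{Problem Formulation and the ZAP Procedure}\label{sec:framework}

\subsection{The testing problem}

Let $(H_i,Z_i,X_i)$, $i\geq1$, be independent copies of $(H,Z,X)$. Here $Z$ is a $z$-value, $X\in\mathbb{R}^p$ is a covariate, and the unobserved $H\in\{0,1\}$ equals $0$ for a true null. Put $U\equiv\Phi(Z)$ and $U_i\equiv\Phi(Z_i)$, with $\Phi$ the standard normal distribution function. The two-group model of LS says that
\begin{equation}\label{eq:model}
U\mid X\ \text{has a density on }(0,1),
\qquad
U\mid(X,H=0)\sim\mathrm{Unif}(0,1).
\end{equation}
If a procedure rejects $R$ of the first $m$ hypotheses and $V$ of these are true nulls, its false discovery proportion is $\FDP_m\equiv V/(R\vee1)$, and $\FDR_m\equiv\E[\FDP_m]$. The target level is $\alpha\in(0,1)$.

\subsection{The beta-mixture working model}

The parameter $\xi=(\theta_l,\theta_r,\beta_l,\beta_r)$ ranges over a set $\Xi\subset\mathbb{R}^{4(p+1)}$, written $\Theta\times\boldsymbol{B}$ in LS. With $\tilde x=(1,x^T)^T$ and $d\in\{l,r\}$, let
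\[
\pi_d\equiv\frac{\exp(\tilde x^T\theta_d)}{1+\exp(\tilde x^T\theta_l)+\exp(\tilde x^T\theta_r)},
\qquad
k_d\equiv\frac{1}{1+\exp(-\tilde x^T\beta_d)}.
\]
For fixed shape parameters $\gamma_l,\gamma_r>0$, the working density of $U$ given $X=x$ is
\[
h_\xi(x,u)\equiv 1-\pi_l-\pi_r
+\pi_l\frac{u^{k_l-1}(1-u)^{\gamma_l-1}}{B(k_l,\gamma_l)}
+\pi_r\frac{u^{\gamma_r-1}(1-u)^{k_r-1}}{B(\gamma_r,k_r)},
\]
where $B$ is the beta function. It need not resemble the true density. The \emph{assessor} $a_\xi$, its null distribution function $c_\xi$, and their composition $s_\xi$ are
\begin{gather*}
a_\xi(x,u)\equiv\frac{1-\pi_l-\pi_r}{h_\xi(x,u)}\in(0,1),
\qquad
c_\xi(x,t)\equiv\int_0^1 I\{a_\xi(x,v)\leq t\}\,dv,\\
s_\xi(x,u)\equiv c_\xi\bigl(x,a_\xi(x,u)\bigr).
\end{gather*}

\subsection{Mirror statistics and thresholding}

Hypothesis $i$ is ranked by $T_i\equiv a_\xi(X_i,U_i)$, with small values more significant. Its mirror statistic $T_i^{\mathfrak m}$ is the quantile of $c_\xi(X_i,\cdot)$ at level $1-s_\xi(X_i,U_i)$. As in the theorem of LS, this quantile is taken to be exact, so that $T_i^{\mathfrak m}\leq t$ if and only if $s_\xi(X_i,U_i)\geq1-c_\xi(X_i,t)$. At a threshold $t\in[0,1]$, the rejection, false rejection and mirror counts are thus
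\begin{align*}
R_m(\xi,t)&\equiv\sum_{i=1}^m I\{a_\xi(X_i,U_i)\leq t\},\\
V_m(\xi,t)&\equiv\sum_{i=1}^m(1-H_i)\,I\{a_\xi(X_i,U_i)\leq t\},\\
M_m(\xi,t)&\equiv\sum_{i=1}^m I\{s_\xi(X_i,U_i)\geq1-c_\xi(X_i,t)\}.
\end{align*}

Let $\hat\xi_m$ be a measurable maximizer over $\Xi$ of $L_m(\xi)\equiv m^{-1}\sum_{i=1}^m\log h_\xi(X_i,U_i)$. ZAP estimates the FDP at $t$ by $\{1+M_m(\hat\xi_m,t)\}/\{R_m(\hat\xi_m,t)\vee1\}$. Call $t\in[0,1]$ \emph{feasible} if this estimate is at most $\alpha$. Since $\alpha<1$, this is the same as
\begin{equation}\label{eq:feasible}
1+M_m(\hat\xi_m,t)\leq\alpha R_m(\hat\xi_m,t).
\end{equation}
Let $\hat t_m$ be the supremum of the feasible thresholds, or $0$ if there are none. The \emph{asymptotic ZAP} procedure rejects every $i\leq m$ with $a_{\hat\xi_m}(X_i,U_i)\leq\hat t_m$.

\section{Asymptotic FDR Control}\label{sec:main}

\subsection{Assumptions and main theorem}

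The population counterparts of the likelihood and the counts are
\[
L(\xi)\equiv\E[\log h_\xi(X,U)],
\qquad
G_N(\xi,t)\equiv\E[N_1(\xi,t)]\quad\text{for }N=R,V,M,
\]
with expectations under the true law of $(H,Z,X)$.

\begin{assumption}[Compactness and moments]\label{as:moments}
$\Xi$ is compact, and $\|X\|$, $\log U$ and $\log(1-U)$ are integrable.
\end{assumption}

\begin{assumption}[A strictly feasible threshold]\label{as:feasible}
For each maximizer $\xi^*$ of $L$ over $\Xi$, there is a $t_0\in(0,1]$ with $G_M(\xi^*,t_0)<\alpha\,G_R(\xi^*,t_0)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:moments} and~\ref{as:feasible}, asymptotic ZAP satisfies
\[
\limsup_{m\to\infty}\FDP_m\leq\alpha\ \text{ almost surely},
\qquad\text{and}\qquad
\limsup_{m\to\infty}\FDR_m\leq\alpha.
\]
\end{theorem}

\subsection{Relation to the original result}

Theorem~\ref{thm:main} contains Theorem~3.1 of LS. Their Assumption~1 makes $\Xi$ compact and the maximizer $\xi^*$ unique. Their Assumption~2(i) bounds $X$, and their Assumption~2(iii) gives the two logarithmic moments. By the strong law, the limits $G$ and $\bar G_0$ in their Assumption~3 are $G_R(\xi^*,\cdot)$ and $G_M(\xi^*,\cdot)$. The requirement there that $\bar G_0(t_0)/G(t_0)<\alpha$ for some $t_0$ is therefore our Assumption~\ref{as:feasible}.

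The following conditions of LS are not needed.
\begin{enumerate}
\item[(a)] Uniqueness of $\xi^*$.
\item[(b)] Boundedness of $X$, which excludes the Gaussian covariates of their simulations.
\item[(c)] The Lipschitz-type bound on the law of $U$ given $X$ in their Assumption~2(ii).
\item[(d)] The restriction $\gamma_l,\gamma_r>2$, which makes the working density convex.
\item[(e)] The upper bound on the limiting threshold in their Assumption~3.
\end{enumerate}

The proof shrinks accordingly. It has no counterpart of the convexity computations, uniform estimates or event inclusions of LS (their Lemmas C.1, C.2 and D.1--D.3). It needs no separate consistency theorem for $\hat\xi_m$, and it never inverts $c_\xi$. Moreover, the counts converge on the whole of $\Xi\times[0,1]$, so $\hat t_m$ does not have to be bounded from above.

\section{Discussion}\label{sec:discuss}

The proof makes it easy to see which features of ZAP matter. The beta mixture enters only through Lemma~\ref{lem:model}, so any working model with the properties listed there can replace it. Independence enters only through the strong law in Lemma~\ref{lem:GC}. Substituting Birkhoff's ergodic theorem shows that Theorem~\ref{thm:main} holds for every stationary ergodic sequence $(H_i,Z_i,X_i)$ whose marginal law satisfies \eqref{eq:model} and our two assumptions.

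One limitation is shared with LS. Assumption~\ref{as:feasible} forces a positive fraction of the hypotheses to be rejected, and it fails under the global null. The regime with $o(m)$ rejections calls for control of the relative errors of small counts, which the present argument does not provide.

\appendix

\section{Elementary facts about the working model}\label{app:model}

\begin{lemma}[Level sets, continuity and an envelope]\label{lem:model}
Let $\Xi$ be compact and $x\in\mathbb{R}^p$.
\begin{enumerate}
\item[(i)] For each $\xi$, the level sets of $a_\xi(x,\cdot)$ and $s_\xi(x,\cdot)$ are Lebesgue null, and $s_\xi(x,U')\sim\mathrm{Unif}(0,1)$ when $U'\sim\mathrm{Unif}(0,1)$.
\item[(ii)] For each $u\in(0,1)$, the functions $\log h_\xi(x,u)$, $a_\xi(x,u)$, $c_\xi(x,t)$ and $s_\xi(x,u)$ are continuous in $(\xi,t)\in\Xi\times[0,1]$.
\item[(iii)] With $\gamma\equiv\max(1,\gamma_l,\gamma_r)$ and $C\equiv\max_{\xi\in\Xi}\|\xi\|$,
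\[
\sup_{\xi\in\Xi}|\log h_\xi(x,u)|\leq\log(3\gamma)+C\|\tilde x\|-\log\{u(1-u)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $h_\xi(x,\cdot)$ is real analytic on $(0,1)$. It is not constant, since $k_l<1$ makes it unbounded near $0$. Its level sets, and hence those of $a_\xi(x,\cdot)$, are therefore countable. So the distribution function $c_\xi(x,\cdot)$ of $a_\xi(x,U')$ is continuous, and $s_\xi(x,U')$ is uniform by the probability integral transform. In particular, the level sets of $s_\xi(x,\cdot)$ are null.

(ii) For $\log h_\xi$ and $a_\xi$ this is clear from the formulas. If $(\xi_n,t_n)\to(\xi,t)$, then $I\{a_{\xi_n}(x,v)\leq t_n\}\to I\{a_\xi(x,v)\leq t\}$ whenever $a_\xi(x,v)\neq t$, which by (i) holds for almost every $v$. Bounded convergence gives $c_{\xi_n}(x,t_n)\to c_\xi(x,t)$. Continuity of $s_\xi$ follows by composition.

(iii) For $0<k<1$ we have $B(k,\gamma_d)\geq B(1,\gamma_d)=1/\gamma_d$, so each of the three component densities is at most $\gamma/\{u(1-u)\}$. Hence
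\[
\tfrac13e^{-C\|\tilde x\|}\leq1-\pi_l-\pi_r\leq h_\xi(x,u)\leq\frac{\gamma}{u(1-u)}.\qedhere
\]
\end{proof}

\section{Proof of asymptotic FDR control}\label{app:proof}

\subsection{A classical uniform strong law}

For a function $g(\lambda,w)$ and a closed ball $D$ of values of $\lambda$, write $\underline g_D(w)\equiv\inf_{\lambda\in D}g(\lambda,w)$ and $\overline g_D(w)\equiv\sup_{\lambda\in D}g(\lambda,w)$.

\begin{lemma}[Wald; Tauchen]\label{lem:GC}
Let $W,W_1,W_2,\dots$ be i.i.d.\ and let $K$ be a compact metric space. Let $g(\lambda,w)$, $\lambda\in K$, be real valued, with all $g(\lambda,\cdot)$, $\underline g_D$ and $\overline g_D$ measurable. Suppose that $\E[\sup_{\lambda\in K}|g(\lambda,W)|]<\infty$ and that, for each fixed $\lambda$, the function $g(\cdot,W)$ is almost surely continuous at $\lambda$. Then, on a single event of probability one,
\[
\frac1{m_j}\sum_{i=1}^{m_j}g(\lambda_j,W_i)\longrightarrow\E[g(\lambda,W)]
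\quad\text{whenever }m_j\to\infty\text{ and }\lambda_j\to\lambda\text{ in }K.
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. By dominated convergence, each point of $K$ is the center of a closed ball $D$ of positive radius with $\E[\overline g_D(W)-\underline g_D(W)]<\epsilon$. Select finitely many such balls whose interiors cover $K$. Almost surely, the strong law holds for $\underline g_D$ and $\overline g_D$ for every selected $D$.

On that event, let $m_j\to\infty$ and $\lambda_j\to\lambda$. Some selected $D$ contains $\lambda$ and all but finitely many $\lambda_j$. The lower and upper limits of the averages then lie in the interval $[\E\,\underline g_D(W),\E\,\overline g_D(W)]$, which contains $\E[g(\lambda,W)]$ and has length less than $\epsilon$. Now intersect the events for $\epsilon=1,\frac12,\frac13,\dots$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The mirror count is conservative.}
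Fix $(\xi,t)$. Given $X$ and $H=0$, the events $\{a_\xi(X,U)\leq t\}$ and $\{s_\xi(X,U)\geq1-c_\xi(X,t)\}$ both have probability $c_\xi(X,t)$, by \eqref{eq:model} and Lemma~\ref{lem:model}(i). Hence
\begin{equation}\label{eq:mirror}
G_V(\xi,t)=P\{H=0,\ s_\xi(X,U)\geq1-c_\xi(X,t)\}\leq G_M(\xi,t).
\end{equation}

\medskip
\emph{The likelihood and the counts converge.}
Apply Lemma~\ref{lem:GC}, with $W=(H,U,X)$ and $K=\Xi\times[0,1]$, to the summands of $L_m$, $R_m$, $V_m$ and $M_m$. The first summand is continuous and has an integrable envelope, by Lemma~\ref{lem:model}(ii), (iii) and Assumption~\ref{as:moments}. The other three are bounded. Up to a factor $1-H$, they have the form $I\{\varphi\leq0\}$ with
\[
\varphi=a_\xi(X,U)-t
\qquad\text{or}\qquad
\varphi=1-c_\xi(X,t)-s_\xi(X,U).
\]
Since $\varphi$ is continuous on $K$, the indicator is continuous at a given $(\xi,t)$ unless $\varphi$ vanishes there. This has probability zero: given $X$, it confines $U$ to a null set by Lemma~\ref{lem:model}(i), and $U$ has a conditional density.\footnote{The measurability hypothesis also holds. The extrema of a continuous function over $D$ can be computed on a countable dense subset. Since $D$ is compact, the supremum and infimum of $I\{\varphi\leq0\}$ over $D$ are $I\{\min_D\varphi\leq0\}$ and $I\{\max_D\varphi\leq0\}$.}
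So there is an event of probability one on which, whenever $(\xi_m,t_m)\to(\xi,t)$ along a subsequence,
\begin{equation}\label{eq:limits}
L_m(\xi_m)\to L(\xi),
\qquad
m^{-1}N_m(\xi_m,t_m)\to G_N(\xi,t)\quad\text{for }N=R,V,M
\end{equation}
along that subsequence. The event is the same for all sequences, so both the sequence and its limit may depend on the data.

\medskip
\emph{Passage to the limit.}
Fix an outcome in this event. By compactness, choose a subsequence along which $\FDP_m$ tends to its upper limit and $(\hat\xi_m,\hat t_m)$ tends to some $(\xi^*,t^*)\in K$. All limits below are along this subsequence and are evaluated by \eqref{eq:limits}.

For every $\xi\in\Xi$, the inequality $L_m(\hat\xi_m)\geq L_m(\xi)$ gives $L(\xi^*)\geq L(\xi)$. Assumption~\ref{as:feasible} therefore supplies a $t_0$ with $G_M(\xi^*,t_0)<\alpha G_R(\xi^*,t_0)$. Dividing \eqref{eq:feasible} by $m$, we see that $t_0$ is eventually feasible. Hence $t^*\geq t_0$, and
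\[
G_R(\xi^*,t^*)\geq G_R(\xi^*,t_0)>0.
\]
For large $m$, pick a feasible $t_m$ within $1/m$ of $\hat t_m$. Then $t_m\to t^*$, and dividing \eqref{eq:feasible} at $t_m$ by $m$ gives $G_M(\xi^*,t^*)\leq\alpha G_R(\xi^*,t^*)$ in the limit. With \eqref{eq:mirror}, we obtain
\[
\FDP_m=\frac{V_m(\hat\xi_m,\hat t_m)}{R_m(\hat\xi_m,\hat t_m)\vee1}
\longrightarrow\frac{G_V(\xi^*,t^*)}{G_R(\xi^*,t^*)}
\leq\frac{G_M(\xi^*,t^*)}{G_R(\xi^*,t^*)}\leq\alpha.
\]
Thus $\limsup_m\FDP_m\leq\alpha$ almost surely. Since $0\leq\FDP_m\leq1$, Fatou's lemma applied to $1-\FDP_m$ gives $\limsup_m\FDR_m\leq\alpha$. \qed

\end{document}
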